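# A Two-Thirds Power Limit to Pooling in Local Panel Quantile Regression under Aggregate Score Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many subjects can be pooled in functional-coefficient panel quantile regression with individual effects, when cross-sectional dependence is restricted only through moments of the quantile score summed over subjects. Let $N$ be the group size, $T$ the number of periods and $h$ the bandwidth. Yang, Chen, Li and Li (2023) obtain root-$(NTh)$ convergence for $N$ up to about $(Th)^{1/2}$, and conjecture that further conditions would extend the range to about $Th$. Suppose that $NTh^5=O(1)$. Under their conditions on the data, with score moments of order $9/2$, we show that no estimator computed from the kernel window attains this rate uniformly when $N/(Th)^{2/3}\to\infty$. For serially independent panels with bounded regressors and standard smoothness, we construct a window estimator which attains it whenever $N=O((Th)^{2/3})$. On this class the threshold is therefore exact, with no logarithmic gap. If the error density has $s$ bounded derivatives, the exponent becomes $2s/(2s+1)$. For linear panel quantile regression under an aggregate variance bound, the exact threshold over all estimators is $T^{2s/(2s+1)}$. No finite number of density derivatives or score moments raises the exponent to one.

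## 1 Introduction

Quantile regression with individual effects, introduced by Koenker (2004), is a standard tool for panel data. Each effect is estimated from a single time series, so the theory for the common coefficients limits the number of subjects $N$ relative to the number of periods $T$. For independent subjects this limit has been relaxed several times. Kato, Galvao and Montes-Rojas (2012) require $N^2(\log N)^3/T\to0$, and Galvao, Gu and Volgushev (2020) require only $N(\log T)^2/T\to0$. Galvao and Kato (2016) reach $N\asymp T$ by smoothing and bias correction, and Chen (2021) studies local linear versions. Most recently, Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) obtain root-$(NT)$ jackknife estimators for $N=o(T^3)$ when the error densities are sufficiently smooth.

Less is known for dependent subjects. Chiang, Galvao and Wei (2026) allow pervasive common shocks, under which the convergence rate of the fixed-effects estimator falls to root-$T$. Yang, Chen, Li and Li (2023), henceforth YCLL, consider the case in which pooling still pays. In a functional-coefficient model with latent groups, they assume that the quantile score summed over a group has moments of the same order as under independence, and place no other restriction on the contemporaneous dependence. Their post-grouping estimator converges at the root-$(NTh)$ rate if the group size satisfies $N=o((Th)^{1/2}/(\log T)^{3/2})$, where $h$ is the bandwidth. In their Remark 4.4 they conjecture that additional high-level conditions and a finer treatment of the Bahadur remainder would give a range like that of Galvao, Gu and Volgushev (2020), namely $Th$ up to logarithms.

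In this paper, we determine how far the aggregate score condition can be taken by any estimator that uses the same kernel window. With a bounded first derivative of the error density, score moments of order at most $9/2$ and $NTh^5=O(1)$, the answer is $N\asymp(Th)^{2/3}$.

The lower bound is not a statement about the remainder of a particular estimator. We exhibit panels whose coefficients differ by much more than $(NTh)^{-1/2}$ and which cannot be told apart from the window data. In these panels the aggregate score even has the same limiting variance as under independence. Smoothing, jackknifing or bias correction within the window therefore cannot help. The matching upper bound is proved for serially independent data with bounded regressors, using a new estimator. We also show that extra smoothness and extra moments of any finite order leave the exponent below one, so the conjecture of YCLL needs conditions of a different kind. To our knowledge, the literature above contains no impossibility result of this type.

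Our proofs borrow several ideas. The lower bound perturbs two nuisance quantities by shared random signs, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009); see also Birgé and Massart (1995). The new ingredient is a system of common shocks which conceals both quantities while contributing almost nothing to the aggregate score. The estimator combines orthogonal scores and sample splitting (e.g., Chernozhukov et al., 2018) with the exponentiated gradient method of Kivinen and Warmuth (1997), penalised as in Xiao (2010). Online learning has been used for variance reduction in other settings by, among others, Borsos, Krause and Levy (2018).

Section 2 sets out the model and Section 3 constructs the estimator. Section 4 gives the assumptions and main results, Section 5 describes the panels behind the lower bound, and Section 6 concludes. Appendix A proves the theorems and Appendix B proves the lemmas.

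## 2 Model structure

We consider one group of $N$ subjects with known membership; Remark 4.2 returns to latent groups. At a fixed quantile level $0<\tau<1$,
$$
Y_{it}=\mathbf X_{it}^\top\boldsymbol\gamma(Z_t)+\alpha_i+e_{it},\qquad \mathsf P(e_{it}\le0\mid \mathbf X_{it},Z_t)=\tau, \tag{2.1}
$$
for $i=1,\dots,N$ and $t=1,\dots,T$. Here $\mathbf X_{it}$ is $d$-dimensional, the $\alpha_i$ are fixed parameters, and $Z_t\in[0,1]$ has density $f$. The conditional density of $e_{it}$ given $(\mathbf X_{it},Z_t)=(\mathbf x,u)$ is $f_{ie}(\cdot\mid\mathbf x,u)$.

The target is $\boldsymbol\gamma(z)$. Let $\mathcal W=[z-h,z+h]\subset[0,1]$ be the kernel window and $n=Th$ the effective sample size per subject. Both $N$ and $h$ may depend on $T$, and $n\to\infty$ as $T\to\infty$.

A *window estimator* is any measurable, possibly randomised, function of $Z_1,\dots,Z_T$ and $\{(Y_{it},\mathbf X_{it}):Z_t\in\mathcal W\}$. Given the groups, the post-grouping estimator of YCLL is of this form, as are its smoothed and split-panel jackknife versions.

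The *linear model* is the case where $\boldsymbol\gamma$ is constant, $Z_t$ is uniform and independent of all other variables, and $z=h=1/2$. There every estimator is a window estimator.

With $\overline{\mathbf X}_{it}=(1,\mathbf X_{it}^\top)^\top$, define
$$
\boldsymbol\Omega_i(u)=f(u)\,\mathsf E\big[f_{ie}(0\mid\mathbf X_{it},Z_t)\overline{\mathbf X}_{it}\overline{\mathbf X}_{it}^\top\mid Z_t=u\big].
$$
For a positive definite matrix $\boldsymbol\Omega$ partitioned conformably with $\overline{\mathbf X}_{it}$, put
$$
\boldsymbol\mu(\boldsymbol\Omega)=\boldsymbol\Omega_{10}/\Omega_{00},\qquad \mathbf H(\boldsymbol\Omega)=\boldsymbol\Omega_{11}-\boldsymbol\Omega_{10}\boldsymbol\Omega_{10}^\top/\Omega_{00},
$$
and let $\boldsymbol\mu_i=\boldsymbol\mu(\boldsymbol\Omega_i(z))$. Write
$$
B_{it}=\mathbf X_{it}^\top[\boldsymbol\gamma(Z_t)-\boldsymbol\gamma(z)-\boldsymbol\gamma'(z)(Z_t-z)],\qquad \eta_{it}=\tau-I(e_{it}+B_{it}\le0).
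$$
The aggregate scores of YCLL are
$$
\Gamma_{t0}=\sum_{i=1}^N\eta_{it},\qquad \boldsymbol\Gamma_{t1}=\sum_{i=1}^N\eta_{it}(\mathbf X_{it}-\boldsymbol\mu_i). \tag{2.2}
$$

## 3 Estimation methodology

The aggregate score is assumed to have small variance only at the true parameters. Inserting estimates of $\alpha_i$ and $\boldsymbol\mu_i$ may destroy the cancellation among subjects. We therefore search near the preliminary estimates for a combination of scores which restores it. The construction uses the constants $C_0$, $L$ and $s$ of Section 4.1.

### 3.1 Preliminary estimation

Let $T_{\mathcal W}$ be the number of dates with $Z_t\in\mathcal W$, and let $m=\lfloor T_{\mathcal W}/3\rfloor$. Denote by $\mathcal T_1,\mathcal T_2,\mathcal T_3$ the first, second and third sets of $m$ such dates. Put
$$
U_t=(Z_t-z)/h,\qquad \mathbf D_{it}=(1,\mathbf X_{it}^\top,U_t\mathbf X_{it}^\top)^\top,\qquad \boldsymbol\theta_i^*=(\alpha_i,\boldsymbol\gamma(z)^\top,h\boldsymbol\gamma'(z)^\top)^\top .
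$$
For $\boldsymbol\theta\in\mathbb R^{2d+1}$, let $\boldsymbol\theta^{(1)}$ be its middle block, which corresponds to $\boldsymbol\gamma(z)$.

For each $i$, take a minimiser of $\sum_{t\in\mathcal T_1}\rho_\tau(Y_{it}-\mathbf D_{it}^\top\boldsymbol\theta)$, where $\rho_\tau(y)=y[\tau-I(y\le0)]$. Project it on $[-C_0,C_0]^{2d+1}$ to obtain $\widetilde{\boldsymbol\theta}_i$.

Next let $K$ be a bounded kernel on $[-1,1]$ with $\int K=1$ and $\int y^jK(y)dy=0$ for $1\le j<s$. With $h_0=n^{-1/(2s+1)}$, compute
$$
\frac1{mh_0}\sum_{t\in\mathcal T_2}K\Big(\frac{Y_{it}-\mathbf D_{it}^\top\widetilde{\boldsymbol\theta}_i}{h_0}\Big)\overline{\mathbf X}_{it}\overline{\mathbf X}_{it}^\top. \tag{3.1}
$$
Let $\widetilde{\boldsymbol\Omega}_i$ be the Frobenius projection of (3.1) on the convex set $\mathcal S$ of symmetric matrices with eigenvalues in $[C_0^{-2},C_0^2]$. Set
$$
\widetilde{\boldsymbol\mu}_i=\boldsymbol\mu(\widetilde{\boldsymbol\Omega}_i),\quad \widetilde{\mathbf H}_i=\mathbf H(\widetilde{\boldsymbol\Omega}_i),\quad \widetilde{\mathbf H}=\frac1N\sum_i\widetilde{\mathbf H}_i,\quad \widetilde{\boldsymbol\gamma}=\frac1N\sum_i\widetilde{\boldsymbol\theta}_i^{(1)}.
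$$

### 3.2 Sequential reweighting of the scores

Let $\mathcal D$ be an $n^{-1}$-net in $[-C_0,C_0]^{3d+1}$ with $O(n^{3d+1})$ points, written $\vartheta=(\boldsymbol\theta,\boldsymbol\mu)$. Define
$$
\mathbf S_{it}(\vartheta)=(\mathbf X_{it}-\boldsymbol\mu)\big[\tau-I(Y_{it}\le\mathbf D_{it}^\top\boldsymbol\theta)\big],\qquad
\boldsymbol\phi_{it}(\vartheta)=\mathbf S_{it}(\vartheta)+\widetilde{\mathbf H}_i(\boldsymbol\theta^{(1)}-\widetilde{\boldsymbol\gamma}).
$$
Under Assumption 1 below, $\|\boldsymbol\phi_{it}\|\le A:=4\sqrt d\,C_0^3$. Let
$$
r_1=n^{-1/2}+Lh^2,\quad r_2=n^{-s/(2s+1)}+Lh,\quad \lambda_0=\frac1{2A^2},\quad \lambda_1=\frac1N+r_1^2+\frac{\log n}{n},
$$
and define the penalty
$$
\mathrm{pen}_i(\vartheta)=\|\boldsymbol\theta-\widetilde{\boldsymbol\theta}_i\|^2/r_1^2+\|\boldsymbol\mu-\widetilde{\boldsymbol\mu}_i\|^2/r_2^2 .
$$
Relabel the dates in $\mathcal T_3$ as $t=1,\dots,m$. Recursively define probability weights on $\mathcal D$ and a pooled score by
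$$
w_{it}(\vartheta)\propto\exp\Big\{-\lambda_0\Big[\sum_{t'<t}\mathbf G_{t'}^\top\boldsymbol\phi_{it'}(\vartheta)+t\lambda_1\mathrm{pen}_i(\vartheta)\Big]\Big\},\qquad
\mathbf G_t=\frac1N\sum_{i=1}^N\sum_{\vartheta\in\mathcal D}w_{it}(\vartheta)\boldsymbol\phi_{it}(\vartheta).
$$
The estimator $\widehat{\boldsymbol\gamma}(z)$ is the projection on $[-C_0,C_0]^d$ of
$$
\widetilde{\boldsymbol\gamma}+\widetilde{\mathbf H}^{-1}\frac1m\sum_{t=1}^m\mathbf G_t, \tag{3.2}
$$
and is set to zero if $m=0$. For fixed $d$ it can be computed in polynomial time.

## 4 Main asymptotic theory

### 4.1 Technical assumptions

Fix an integer $s\ge1$ and constants $C_0\ge1$, $0\le L\le C_0$ and $\iota\ge2$.

**Assumption 1.** *The vectors $(Z_t,Y_{1t},\mathbf X_{1t},\dots,Y_{Nt},\mathbf X_{Nt})$ are i.i.d. over $t$. Moreover, $C_0^{-1}\le f\le C_0$ on $[0,1]$, $\|\mathbf X_{it}\|\le C_0$ and $|\alpha_i|\le C_0$.*

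**Assumption 2.** *The densities $f_{ie}(\cdot\mid\mathbf x,u)$ and their first $s$ derivatives are bounded by $C_0$.*

**Assumption 3.** *The eigenvalues of $\boldsymbol\Omega_i(u)$ lie in $[C_0^{-1},C_0]$, and $\|\boldsymbol\Omega_i(u)-\boldsymbol\Omega_i(z)\|\le L|u-z|$. In addition, $\|\boldsymbol\gamma(z)\|\le C_0$, $\|\boldsymbol\gamma'(z)\|\le C_0$ and $\sup_u\|\boldsymbol\gamma''(u)\|\le L$.*

**Assumption 4.** *For $u\in\mathcal W$, $\operatorname{tr}\mathsf{Var}(\boldsymbol\Gamma_{t1}\mid Z_t=u)\le C_0N$.*

**Assumption 5.** *$\mathsf E|\Gamma_{t0}-\mathsf E\Gamma_{t0}|^\iota+\mathsf E\|\boldsymbol\Gamma_{t1}-\mathsf E\boldsymbol\Gamma_{t1}\|^\iota\le C_0N^{\iota/2}$.*

Let $\mathcal P$ be the class of laws satisfying (2.1) and Assumptions 1–4, and let $\mathcal P_\iota$ be the subclass which also satisfies Assumption 5. We say that *the pooled rate is attainable* on a class if, for some sequence of window estimators $\check{\boldsymbol\gamma}$,
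$$
\lim_{x\to\infty}\limsup_{T\to\infty}\sup_{\mathsf P}\mathsf P\big(\sqrt{Nn}\,\|\check{\boldsymbol\gamma}-\boldsymbol\gamma(z)\|>x\big)=0,
$$
where the supremum is over the class. As usual in minimax theory, the least favourable laws may change with $(N,T)$ while the constants stay fixed.

**Remark 4.1.** Assumption 2 with $s=1$ corresponds to Assumption 2(i) of YCLL. Assumption 5 is their Assumption 7(ii), which asks for some $\iota>4$. Assumption 4 extends to the window the variance bound implied at $u=z$ by their Assumption 7(iii). Serial independence, boundedness and the Lipschitz condition on $\boldsymbol\Omega_i$ are stronger than their conditions. These restrictions strengthen the lower bound and limit the scope of the upper bound.

### 4.2 Asymptotic properties

We begin with the lower bound. The main case is $\kappa=0$; positive values of $\kappa$ accommodate higher moments and wider windows.

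**Theorem 4.1.** *Let $C_0$ exceed a constant depending only on $(\tau,s,\iota,d)$. Suppose that, for some fixed $\kappa\in[0,1/3]$,*
$$
h^2\,n^{\frac{\iota-2-\kappa(3\iota-4)}{2s+1-\kappa}}=O(1),\qquad \varrho:=N\,n^{-\frac{2s+\kappa}{2s+1-\kappa}}\to\infty. \tag{4.1}
$$
*Then, for every $0<a<(2s+1)/(12s+4)$,*
$$
\liminf_{T\to\infty}\ \inf_{\check{\boldsymbol\gamma}}\ \sup_{\mathsf P\in\mathcal P_\iota}\mathsf P\Big(\|\check{\boldsymbol\gamma}-\boldsymbol\gamma(z)\|\ge\frac{\varrho^{a}}{\sqrt{Nn}}\Big)\ge\frac25, \tag{4.2}
$$
*where the infimum is over all window estimators. The supremum may be restricted to panels in which $Z_t$ is uniform, $\boldsymbol\gamma(\cdot)$ and $\boldsymbol\Omega_i(\cdot)$ are constant, and $N^{-1}\mathsf{Var}(\boldsymbol\Gamma_{t1}\mid Z_t=u)\to\tau(1-\tau)\mathbf I_d$ uniformly.*

The upper bound needs neither Assumption 5 nor any restriction on $N$.

**Theorem 4.2.** *There is a constant $C$, depending only on $(\tau,s,d,C_0,K)$, such that the estimator of Section 3 satisfies*
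$$
\sup_{\mathsf P\in\mathcal P}\mathsf E\|\widehat{\boldsymbol\gamma}(z)-\boldsymbol\gamma(z)\|\le C\Big[\big(n\min\{N,\ n^{2s/(2s+1)}\}\big)^{-1/2}+Lh^2\Big] \tag{4.3}
$$
*for all $N\ge1$ and $n\ge3$.*

The two theorems meet at the same group size. In the corollaries, $C_0$ is as in Theorem 4.1.

**Corollary 4.1.** *Suppose that $NTh^5=O(1)$ and $2\le\iota\le2s+5/2$. The pooled rate is attainable on $\mathcal P_\iota$ if and only if*
$$
N=O\big((Th)^{2s/(2s+1)}\big).
$$

**Corollary 4.2.** *Among the linear models in $\mathcal P_2$ with $L=0$, a uniformly root-$(NT)$ consistent estimator exists if and only if $N=O(T^{2s/(2s+1)})$.*

**Corollary 4.3.** *For every $s$, every finite $\iota$ and every bandwidth sequence with $Th\to\infty$, the pooled rate is attainable on $\mathcal P_\iota$ only if $N=O((Th)^{(6s+1)/(6s+2)})$. In the linear model this applies to all estimators.*

**Remark 4.2.** Take the panels of Theorem 4.1 with $\iota>4$. Add a second group of $N$ independent subjects with the same regressor law, a fixed smooth error density which is positive at zero, and a fixed non-zero coefficient vector. The result satisfies, with uniform constants, every condition that YCLL place on the distribution of the data. The added group carries no information about the first, so (4.2) remains valid even if the memberships are revealed.

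Conversely, under the conditions of their Corollary 4.1 the groups are recovered with probability tending to one. The rate in (4.3) then holds in probability with estimated groups.

**Remark 4.3.** Let $s=1$, $\iota=9/2$ and $h=T^{-1/3}$. Up to logarithms, the theory of YCLL covers $N\ll T^{1/3}$ and their conjecture concerns $N\ll T^{2/3}$. Corollary 4.1 places the limit at $N\asymp T^{4/9}$.

In the linear model with three bounded density derivatives, independent subjects permit $N=o(T^3)$ (Chiang and Wu, 2026). If independence is replaced by the aggregate variance bound, Corollary 4.2 gives $N=O(T^{6/7})$.

**Remark 4.4.** The exponent comes from a product of two errors. When $\alpha_i$ and $\boldsymbol\mu_i$ are both misspecified, the mean of the score moves by a multiple of the product of their errors. These quantities are estimable at rates $n^{-1/2}$ and $n^{-s/(2s+1)}$, the second being a density estimation rate. For independent subjects and independent preliminary samples, the noise in the products averages out over $i$. The aggregate score condition does not force this, and the product is of order $(Nn)^{-1/2}$ exactly when $N\asymp n^{2s/(2s+1)}$.

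## 5 Least favourable panels

We describe the panels for $d=1$. Fix the following infinitely differentiable functions:

- a compactly supported density $g$ with $\int_{-\infty}^0g=\tau$, equal to a constant $\bar g>0$ on $[-2,2]$;
- a density $\varphi_1$ supported in $[1,2]$;
- an even function $\varphi_2$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

Let $c_0=1/(2\|\varphi_1\|_\infty)\le1/2$. For a width $0<b\le1/4$, put $\delta=b^s$, $v=b^{s+1/2}$ and
$$
g_1(y)=\varphi_1(y)-\varphi_1(-y),\qquad g_2(y)=\frac1b\varphi_2\Big(\frac yb\Big)-\frac{\int\varphi_2}{2}\big[\varphi_1(y)+\varphi_1(-y)\big].
$$
For $\ell,x,\xi\in\{-1,1\}$ and $\zeta\in\{-1,0,1\}$, define
$$
p_\ell(y\mid x,\xi,\zeta)=g(y)+\bar gc_0\big\{\ell\xi g_1(y)+[I(\zeta=\ell x)-b]g_2(y)\big\}. \tag{5.1}
$$
This is a probability density. Both $g_1$ and $g_2$ integrate to zero and vanish outside $[-2,2]$. On $[-1,1]$ the term in braces is at least $-1$, and for $1\le|y|\le2$ it is at least $-2\|\varphi_1\|_\infty$.

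Divide the subjects into $M\le N$ blocks $\mathcal B_1,\dots,\mathcal B_M$, each of size at most $2N/M$. Assign types $\ell_i\in\{-1,1\}$ which alternate within each block. For $\sigma\in\{-1,1\}$ and $\boldsymbol\epsilon\in\{-1,1\}^M$, the law $\mathsf P_{\sigma,\boldsymbol\epsilon}$ generates each date independently as follows.

1. Draw $Z_t$ uniformly on $[0,1]$ and, independently, draw the $X_{it}$ as independent fair signs.
2. If $Z_t\in\mathcal W$, draw mutually independent shocks $\xi_{kt},\zeta_{kt}$, $k=1,\dots,M$, with
$$
\mathsf P(\xi_{kt}=j)=\frac{1+j\epsilon_kv}{2},\qquad \mathsf P(\zeta_{kt}=j)=b(1+j\sigma\epsilon_k\delta),\qquad j=\pm1, \tag{5.2}
$$
and $\mathsf P(\zeta_{kt}=0)=1-2b$. All subjects in $\mathcal B_k$ share $(\xi_{kt},\zeta_{kt})$. If $Z_t\notin\mathcal W$, each subject in $\mathcal B_k$ receives its own independent pair with this law.
3. Given these variables, draw the $Y_{it}$ independently from $p_{\ell_i}(\cdot\mid X_{it},\xi,\zeta)$, where $(\xi,\zeta)$ is the subject's pair.

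The shock $\xi$ moves mass across the quantile and conceals $\alpha_i$. The rare shock $\zeta$ concentrates mass near the quantile and conceals $\mu_i$. The two types cancel in $\Gamma_{t0}$. The parameters enter only through (5.2), so adding subjects to a block reveals nothing beyond the shocks.

## 6 Conclusion

For serially independent panels under the aggregate score condition of YCLL, with $\iota\le2s+5/2$ and $NTh^5=O(1)$, window estimators attain the pooled rate exactly when $N=O((Th)^{2s/(2s+1)})$. The same exponent governs all estimators in the linear model under an aggregate variance bound.

Several questions remain open. Above the threshold, (4.2) and (4.3) bracket the minimax rate without determining it. For larger $\iota$, our necessary and sufficient exponents differ. The lower bound does not cover estimators which use dates outside a shrinking window to estimate the individual effects. Finally, we have not derived a limit distribution for the estimator of Section 3 or extended it to temporally dependent data.

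## Appendix A: Proofs of the main asymptotic theorems

Below, $c$ and $C$ are positive constants which do not depend on $N$, $T$, $h$, $M$, $b$ or the law of the data. The first two lemmas concern the panels of Section 5.

**Lemma A.1.** *Each $\mathsf P_{\sigma,\boldsymbol\epsilon}$ satisfies (2.1) with*
$$
\gamma(\cdot)\equiv-\sigma\gamma_*,\qquad \gamma_*=\frac{c_0^2v\delta}{1-c_0^2\delta^2}\ge c_0^2b^{2s+1/2}.
$$
*It satisfies Assumptions 1–3 with $L=0$ and a constant $C_0$ depending only on $(\tau,s)$. The aggregate scores have mean zero and, with $\psi=N\delta^2/M$,*
$$
\sup_u\big|N^{-1}\mathsf{Var}(\Gamma_{t1}\mid Z_t=u)-\tau(1-\tau)\big|\le C\psi, \tag{A.1}
$$
$$
\mathsf E|\Gamma_{t0}|^\iota+\mathsf E|\Gamma_{t1}|^\iota\le CN^{\iota/2}\big[1+\psi^{\iota/2}+h\psi^{\iota/2}(Mb)^{1-\iota/2}\big]. \tag{A.2}
$$

**Lemma A.2.** *Let $\overline{\mathsf P}_\sigma$ be the law, under $2^{-M}\sum_{\boldsymbol\epsilon}\mathsf P_{\sigma,\boldsymbol\epsilon}$, of the data available to a window estimator. If $b^{2s+1}=1/(100n\sqrt M)$, the total variation distance between $\overline{\mathsf P}_1$ and $\overline{\mathsf P}_{-1}$ is at most $0.1+1/(2n)$.*

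**Proof of Theorem 4.1.** First let $d=1$. Put $\nu=n^{1/(2s+1-\kappa)}$, so that $N=\varrho\nu^{2s+\kappa}$. For a number $\beta$ with $(2s+1)/(3s+1)<\beta\le1$, choose
$$
M=\lceil\nu^{2\kappa}\varrho^{\beta}\rceil,\qquad b=(100n\sqrt M)^{-1/(2s+1)}\asymp\nu^{-1}\varrho^{-\beta/(4s+2)}.
$$
For large $T$ we have $M\le N$ and $b\le1/4$. Moreover,
$$
\psi=\frac{Nb^{2s}}M\asymp\nu^{-\kappa}\varrho^{1-\beta(3s+1)/(2s+1)}=o(\nu^{-\kappa}),\qquad Mb\ge c\nu^{2\kappa-1}.
$$
By the first condition in (4.1),
$$
h\psi^{\iota/2}(Mb)^{1-\iota/2}=o\big(h\,\nu^{[\iota-2-\kappa(3\iota-4)]/2}\big)=o(1).
$$
Lemma A.1 now shows that all the laws $\mathsf P_{\sigma,\boldsymbol\epsilon}$ eventually belong to $\mathcal P_\iota$, and gives the stated variance limit.

Since $Nn=\varrho\nu^{4s+1}$,
$$
\sqrt{Nn}\,\gamma_*\ge c\,\varrho^{\frac12-\frac{\beta(4s+1)}{8s+4}}.
$$
As $\beta$ decreases to $(2s+1)/(3s+1)$, this exponent increases to $(2s+1)/(12s+4)$. Fix $\beta$ so that the exponent exceeds $a$. Then $\gamma_*\ge\varrho^a/\sqrt{Nn}$ for large $T$.

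Whenever $|\check\gamma-\gamma(z)|<\gamma_*$, the sign of $\check\gamma$ equals $-\sigma$. By Lemma A.2, any test of $\overline{\mathsf P}_1$ against $\overline{\mathsf P}_{-1}$ has average error probability at least $0.45-o(1)$. Hence, for every window estimator,
$$
\max_{\sigma,\boldsymbol\epsilon}\mathsf P_{\sigma,\boldsymbol\epsilon}\big(|\check\gamma-\gamma(z)|\ge\gamma_*\big)\ge0.45-o(1),
$$
which proves (4.2).

For $d>1$, append $d-1$ independent fair signs to each $X_{it}$, with zero coefficients. This adds a diagonal block $\bar g\mathbf I_{d-1}$ to $\boldsymbol\Omega_i$ and provides no information on $\sigma$. Given the $\eta_{it}$, each new coordinate of $\boldsymbol\Gamma_{t1}$ is a sum of independent, bounded, centred variables, so its $\iota$-th moment is $O(N^{\iota/2})$. Given $Z_t$, it has variance $N\tau(1-\tau)$ and is uncorrelated with the other coordinates. The argument above therefore applies. ∎

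We turn to the upper bound. Let $p_{\mathcal W}=\mathsf P(Z_t\in\mathcal W)$, which lies in $[2h/C_0,2hC_0]$. In the next three lemmas we condition on the set of window dates and suppose that $m\ge cn$. The window observations are then i.i.d. with law $\mathsf P(\cdot\mid Z_t\in\mathcal W)$.

Let $\mathcal F_0$ be generated by the data in $\mathcal T_1\cup\mathcal T_2$, and let $\mathcal F_t$ add the first $t$ dates of $\mathcal T_3$. Put $\overline{\boldsymbol\Omega}_i=(2h/p_{\mathcal W})\boldsymbol\Omega_i(z)\in\mathcal S$ and
$$
\mathcal E_i=1+\|\widetilde{\boldsymbol\theta}_i-\boldsymbol\theta_i^*\|^2/r_1^2+\|\widetilde{\boldsymbol\Omega}_i-\overline{\boldsymbol\Omega}_i\|^2/r_2^2 .
$$
The maps $\boldsymbol\mu(\cdot)$ and $\mathbf H(\cdot)$ are Lipschitz on $\mathcal S$, and $\mathbf H(\cdot)$ has eigenvalues in $[C_0^{-2},C_0^2]$ there. Also, $\boldsymbol\mu(\overline{\boldsymbol\Omega}_i)=\boldsymbol\mu_i$.

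**Lemma A.3.** *Under Assumptions 1–3, $\max_i\mathsf E\,\mathcal E_i\le C$.*

**Lemma A.4.** *Under Assumptions 1–3, for every $i$, every $\vartheta\in\mathcal D$ and every date $t$ in $\mathcal T_3$,*
$$
\big\|\mathsf E[\boldsymbol\phi_{it}(\vartheta)\mid\mathcal F_{t-1}]-\widetilde{\mathbf H}_i(\boldsymbol\gamma(z)-\widetilde{\boldsymbol\gamma})\big\|\le Cr_1r_2[\mathrm{pen}_i(\vartheta)+\mathcal E_i]+CLh^2.
$$

**Lemma A.5.** *For any $\vartheta_1^\circ,\dots,\vartheta_N^\circ\in\mathcal D$, write*
$$
\mathbf G_t^\circ=\frac1N\sum_i\boldsymbol\phi_{it}(\vartheta_i^\circ),\qquad \Pi^\circ=\frac1N\sum_i\mathrm{pen}_i(\vartheta_i^\circ),\qquad \Pi_t=\frac1N\sum_i\sum_\vartheta w_{it}(\vartheta)\mathrm{pen}_i(\vartheta).
$$
*Then, under Assumption 1, on every sample path,*
$$
\sum_{t=1}^m\Big(\tfrac14\|\mathbf G_t\|^2+\lambda_1\Pi_t\Big)\le\sum_{t=1}^m\Big(\tfrac12\|\mathbf G_t^\circ\|^2+\lambda_1\Pi^\circ\Big)+\frac{\log|\mathcal D|}{\lambda_0}.
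$$

**Proof of Theorem 4.2.** The estimation error is bounded, so we may assume that $n$ is large. By the Chernoff bound, $\mathsf P(T_{\mathcal W}<n/C_0)\le e^{-n/(4C_0)}$, which is negligible in (4.3). We may thus condition on the window dates and assume $m\ge cn$.

Since $\boldsymbol\mu_i$ is a weighted mean of $\mathbf X_{it}$, we have $\|\boldsymbol\mu_i\|\le C_0$. Choose $\vartheta_i^\circ\in\mathcal D$ within $1/n$ of $(\boldsymbol\theta_i^*,\boldsymbol\mu_i)$. Then $\mathrm{pen}_i(\vartheta_i^\circ)\le C\mathcal E_i$, and Lemma A.3 gives $\mathsf E\Pi^\circ\le C$.

The error densities are bounded, so
$$
\mathsf E\|\mathbf S_{it}(\vartheta_i^\circ)-\eta_{it}(\mathbf X_{it}-\boldsymbol\mu_i)\|^2\le C/n.
$$
On the window $|B_{it}|\le CLh^2$, and hence $\|\mathsf E[\boldsymbol\Gamma_{t1}\mid Z_t]\|\le CNLh^2$. Assumption 4, Jensen's inequality for averages over $i$, and Lemma A.3 yield
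$$
\mathsf E\|\mathbf G_t^\circ\|^2\le C\big(N^{-1}+L^2h^4+n^{-1}+\mathsf E\|\widetilde{\boldsymbol\gamma}-\boldsymbol\gamma(z)\|^2\big)\le C\lambda_1 .
$$
This is the only use of the cross-sectional condition. As $\log|\mathcal D|\le C\log n\le Cm\lambda_1$, Lemma A.5 gives
$$
\frac1m\sum_t\mathsf E\|\mathbf G_t\|^2\le C\lambda_1,\qquad \frac1m\sum_t\mathsf E\Pi_t\le C. \tag{A.3}
$$

The difference between (3.2) and $\boldsymbol\gamma(z)$ is $\widetilde{\mathbf H}^{-1}(\mathbf J_1+\mathbf J_2)$, where $\|\widetilde{\mathbf H}^{-1}\|\le C$ and
$$
\mathbf J_1=\frac1m\sum_t\big(\mathbf G_t-\mathsf E[\mathbf G_t\mid\mathcal F_{t-1}]\big),\qquad
\mathbf J_2=\frac1m\sum_t\mathsf E[\mathbf G_t\mid\mathcal F_{t-1}]-\widetilde{\mathbf H}(\boldsymbol\gamma(z)-\widetilde{\boldsymbol\gamma}).
$$
Orthogonality of martingale differences and (A.3) give $\mathsf E\|\mathbf J_1\|^2\le C\lambda_1/n$. The weights $w_{it}$ are $\mathcal F_{t-1}$-measurable, so Lemmas A.3 and A.4 together with (A.3) give $\mathsf E\|\mathbf J_2\|\le C(r_1r_2+Lh^2)$.

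Finally, using $hn^{-1/2}\le h^2+n^{-1}$,
$$
\sqrt{\lambda_1/n}\le(Nn)^{-1/2}+Cr_1r_2,\qquad r_1r_2\le C\big(n^{-1/2-s/(2s+1)}+Lh^2\big).
$$
The last projection cannot increase the error, and (4.3) follows. ∎

**Proof of Corollaries 4.1–4.3.** In Corollary 4.1 the bandwidth condition is equivalent to $h^2=O((Nn)^{-1/2})$, so sufficiency follows from Theorem 4.2. If $N/n^{2s/(2s+1)}$ is unbounded, pass to a subsequence on which it diverges. There $h^2=O(n^{-(4s+1)/(4s+2)})$, so (4.1) holds with $\kappa=0$ whenever $\iota-2\le(4s+1)/2$. Theorem 4.1 gives necessity.

For Corollary 4.2, apply Theorem 4.2 with $L=0$ and Theorem 4.1 with $\iota=2$ and $\kappa=0$. The panels of Section 5 are linear models when $\mathcal W=[0,1]$.

For Corollary 4.3, take $\kappa=1/3$. Then $\iota-2-\kappa(3\iota-4)=-2/3$, so the first condition in (4.1) always holds, and $(2s+\kappa)/(2s+1-\kappa)=(6s+1)/(6s+2)$. ∎

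## Appendix B: Proofs of the technical lemmas

We use two classical inequalities. Rosenthal's (1970) inequality states that, for independent centred variables $W_k$ and $p\ge2$,
$$
\mathsf E\Big|\sum_kW_k\Big|^p\le C_p\Big[\Big(\sum_k\mathsf EW_k^2\Big)^{p/2}+\sum_k\mathsf E|W_k|^p\Big].
$$
The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) implies that
$$
\mathsf E\sup_{\mathbf a\in\mathcal A}\Big|\sum_t\varsigma_tF_t(a_t)\Big|^4\le16\,\mathsf E\sup_{\mathbf a\in\mathcal A}\Big|\sum_t\varsigma_ta_t\Big|^4
$$
for independent fair signs $\varsigma_t$, a bounded set $\mathcal A$, and 1-Lipschitz functions $F_t$ with $F_t(0)=0$.

**Proof of Lemma A.1.** We omit the date index from the variables and shocks.

*Step 1: The marginal laws.* For $|q|\le b/2$ we have $\int_{-\infty}^qg_1=-1$ and $\int_{-\infty}^qg_2=q/b$. On this interval the distribution function of (5.1) is
$$
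\tau+\bar g\big\{q-c_0\ell\xi+c_0[I(\zeta=\ell x)-b]q/b\big\}. \tag{B.1}
$$
Let $i\in\mathcal B_k$ and $\varepsilon_i=\ell_i\epsilon_k$. Averaging over (5.2), the density of $Y_i$ given $X_i=x$ and $Z=u$ is
$$
g+\bar gc_0\varepsilon_i(vg_1+\sigma x\delta bg_2),
$$
whatever the value of $u$. Its derivatives up to order $s$ are bounded because $\delta b^{-j}\le1$ for $j\le s$. For $|q|\le b/2$, its distribution function is
$$
\tau+\bar g\big\{q(1+c_0\sigma\varepsilon_i\delta x)-c_0\varepsilon_iv\big\}.
$$
Since $x^2=1$, this equals $\tau$ at
$$
q_i(x)=\frac{c_0\varepsilon_iv}{1+c_0\sigma\varepsilon_i\delta x}=\frac{c_0\varepsilon_iv}{1-c_0^2\delta^2}-\sigma\gamma_*x,
$$
and $|q_i(x)|\le v\le b/2$. Thus (2.1) holds with the stated common slope. The error density at zero is $\bar g(1+c_0\sigma\varepsilon_i\delta x)$, so
$$
\mu_i=c_0\sigma\varepsilon_i\delta,\qquad \boldsymbol\Omega_i(u)=\bar g\begin{pmatrix}1&\mu_i\\ \mu_i&1\end{pmatrix}.
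$$
Assumptions 1–3 follow. Also $B_{it}=0$, so the scores have mean zero given $Z$.

*Step 2: The effect of the shocks on the scores.* Suppose that $Z\in\mathcal W$. Let $q_k^+$ and $\mu_k^+$ be the values of $q_i$ and $\mu_i$ for type $+1$ in block $k$. Then $q_i(x)=\ell_iq_k^+(\ell_ix)$ and $\mu_i=\ell_i\mu_k^+$. Put $\bar\xi_k=\xi_k-\mathsf E\xi_k$ and $\bar I_k(x)=I(\zeta_k=x)-\mathsf P(\zeta_k=x)$. At $q=q_i(x)$, the expression (B.1) has mean $\tau$. Subtracting it from its mean gives
$$
\mathsf E[\eta_i\mid X_i=x,\text{shocks}]=\ell_iR_k(\ell_ix),\qquad R_k(x)=\bar gc_0\big[\bar\xi_k-\bar I_k(x)q_k^+(x)/b\big].
$$
Averaging over $x$,
$$
\mathsf E[\eta_i\mid\text{shocks}]=\ell_iV_{k0},\qquad \mathsf E[\eta_i(X_i-\mu_i)\mid\text{shocks}]=V_{k1},
$$
where $V_{k0}=[R_k(1)+R_k(-1)]/2$ and
$$
V_{k1}=-\bar gc_0\Big[\mu_k^+\bar\xi_k+\frac1{2b}\sum_{x=\pm1}\bar I_k(x)q_k^+(x)(x-\mu_k^+)\Big].
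$$
These variables are centred and independent over $k$, and $|V_{k0}|\le1$. For $p\ge2$ we have $\mathsf E|\bar I_k(x)|^p\le2b$. As $v/b=\delta b^{-1/2}$, it follows that
$$
\mathsf E|V_{k1}|^p\le C\big[\delta^p+b(v/b)^p\big]\le C\delta^pb^{1-p/2}. \tag{B.2}
$$

*Step 3: The moments.* Each $\eta_i(X_i-\mu_i)$ has variance $\tau(1-\tau)(1+c_0^2\delta^2)$. Two distinct summands have covariance $\mathsf EV_{k1}^2\le C\delta^2$ if both lie in $\mathcal B_k$ and $Z\in\mathcal W$. Otherwise they are uncorrelated. This proves (A.1).

Outside the window the summands of $\Gamma_{t0}$ and $\Gamma_{t1}$ are independent, bounded and centred, so the $\iota$-th moments are $O(N^{\iota/2})$. Inside the window the same bound holds after conditioning on the shocks and subtracting the conditional means. It remains to bound these means.

The conditional mean of $\Gamma_{t0}$ is $\sum_k(\sum_{i\in\mathcal B_k}\ell_i)V_{k0}$. Each inner sum is at most one in absolute value, so the $\iota$-th moment is $O(M^{\iota/2})=O(N^{\iota/2})$. For $\Gamma_{t1}$, Rosenthal's inequality and (B.2) give
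$$
\mathsf E\Big|\sum_k|\mathcal B_k|V_{k1}\Big|^\iota\le C\Big(\frac NM\Big)^\iota\big[(M\delta^2)^{\iota/2}+M\delta^\iota b^{1-\iota/2}\big]=C(N\psi)^{\iota/2}\big[1+(Mb)^{1-\iota/2}\big].
$$
The window has probability $2h\le1$, which yields (A.2). ∎

**Proof of Lemma A.2.** Given $Z_1,\dots,Z_T$ and the shocks at the window dates, the law of the window observations does not depend on $(\sigma,\boldsymbol\epsilon)$. It is therefore enough to compare the laws of those shocks given $Z_1,\dots,Z_T$.

Take (5.2) with $v=\delta=0$ as the reference law. One pair of shocks with block sign $\epsilon$ has likelihood ratio $\Lambda_\epsilon=(1+\epsilon v\xi)(1+\sigma\epsilon\delta\zeta)$. Since $v^2=b\delta^2=b^{2s+1}$,
$$
0\le\mathsf E_0[\Lambda_\epsilon\Lambda_{\epsilon'}]=(1+\epsilon\epsilon'v^2)(1+2\epsilon\epsilon'b\delta^2)\le\exp(3\epsilon\epsilon'b^{2s+1}).
$$
The blocks are independent under the mixture. For either $\sigma$, the chi-square divergence of the mixture from the reference law thus satisfies
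$$
1+\chi^2\le\big[\cosh(3T_{\mathcal W}b^{2s+1})\big]^M\le\exp\big(\tfrac92MT_{\mathcal W}^2b^{4s+2}\big).
$$
If $T_{\mathcal W}\le4n$, the right-hand side is at most $e^{0.0072}<1.01$. Each mixture is then within total variation distance $\frac12\sqrt{\chi^2}\le0.05$ of the reference law. Finally, $T_{\mathcal W}$ is binomial with mean $2n$, and Chebyshev's inequality gives $\mathsf P(T_{\mathcal W}>4n)\le1/(2n)$. ∎

**Proof of Lemma A.3.** Write $f_{it}=f_{ie}(0\mid\mathbf X_{it},Z_t)$, and let $F_{it}$ be the corresponding conditional distribution function. Under the window law,
$$
\mathsf E\big[f_{it}U_t^j\overline{\mathbf X}_{it}\overline{\mathbf X}_{it}^\top\big]=\frac h{p_{\mathcal W}}\int_{-1}^1y^j\boldsymbol\Omega_i(z+hy)\,dy,\qquad j=0,1,2. \tag{B.3}
$$
This is $\overline{\boldsymbol\Omega}_i+O(Lh)$ for $j=0$ and $O(Lh)$ for $j=1$. For $\boldsymbol\Delta=(\Delta_0,\boldsymbol\Delta_1^\top,\boldsymbol\Delta_2^\top)^\top$, (B.3) also gives
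$$
\mathsf E[f_{it}(\mathbf D_{it}^\top\boldsymbol\Delta)^2]\ge c\int_{-1}^1\big(\Delta_0^2+\|\boldsymbol\Delta_1+y\boldsymbol\Delta_2\|^2\big)dy\ge c\|\boldsymbol\Delta\|^2 .
$$

Consider the convex criterion
$$
Q(\boldsymbol\Delta)=\frac1m\sum_{t\in\mathcal T_1}\big[\rho_\tau(e_{it}+B_{it}-\mathbf D_{it}^\top\boldsymbol\Delta)-\rho_\tau(e_{it}+B_{it})\big].
$$
By Assumption 2,
$$
\mathsf EQ(\boldsymbol\Delta)=\mathsf E\int_0^{\mathbf D_{it}^\top\boldsymbol\Delta}[F_{it}(y-B_{it})-\tau]\,dy\ge c\|\boldsymbol\Delta\|^2-CLh^2\|\boldsymbol\Delta\|-C\|\boldsymbol\Delta\|^3 .
$$
Hence there are constants $c_1,C_1>0$ such that $\mathsf EQ\ge cr^2$ on the sphere $\|\boldsymbol\Delta\|=r$ whenever $C_1Lh^2\le r\le c_1$. Symmetrisation and contraction give
$$
\mathsf E\sup_{\|\boldsymbol\Delta\|\le r}|Q-\mathsf EQ|^4\le Cr^4\,\mathsf E\Big\|\frac1m\sum_{t\in\mathcal T_1}\varsigma_t\mathbf D_{it}\Big\|^4\le\frac{Cr^4}{n^2}.
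$$
If a minimiser of $Q$ has norm above $r$, convexity forces $Q\le0$ somewhere on the sphere. Markov's inequality therefore gives
$$
\mathsf P\big(\|\widetilde{\boldsymbol\theta}_i-\boldsymbol\theta_i^*\|>r\big)\le Cn^{-2}r^{-4},\qquad C_1Lh^2\le r\le c_1.
$$
The projected error is bounded. Integrating this tail from $\max\{C_1Lh^2,n^{-1/2}\}$ gives $\mathsf E\|\widetilde{\boldsymbol\theta}_i-\boldsymbol\theta_i^*\|^2\le Cr_1^2$. If that lower limit exceeds $c_1$, the same bound is trivial.

Given the data in $\mathcal T_1$, Assumption 2 and (B.3) show that the mean of (3.1) is
$$
\overline{\boldsymbol\Omega}_i+O\big(h_0^s+\|\widetilde{\boldsymbol\theta}_i-\boldsymbol\theta_i^*\|+Lh\big),
$$
and that each entry has variance at most $C/(nh_0)$. Projection on $\mathcal S$ does not increase the Frobenius error, and $r_1\le r_2$. Thus $\mathsf E\|\widetilde{\boldsymbol\Omega}_i-\overline{\boldsymbol\Omega}_i\|^2\le Cr_2^2$. ∎

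**Proof of Lemma A.4.** The observations at date $t$ are independent of $\mathcal F_{t-1}$. With $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\theta_i^*$, Assumption 2 gives
$$
\mathsf E\mathbf S_{it}(\vartheta)=-\mathsf E\big[f_{it}(\mathbf X_{it}-\boldsymbol\mu)\mathbf D_{it}^\top\big]\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2+Lh^2).
$$
Let $\mathbf H_i=\mathbf H(\overline{\boldsymbol\Omega}_i)$. We have $\mathbf X_{it}-\boldsymbol\mu_i=(-\boldsymbol\mu_i,\mathbf I_d)\overline{\mathbf X}_{it}$ and $(-\boldsymbol\mu_i,\mathbf I_d)\overline{\boldsymbol\Omega}_i=(\mathbf 0,\mathbf H_i)$. By (B.3),
$$
\mathsf E\mathbf S_{it}(\vartheta)=-\mathbf H_i(\boldsymbol\theta^{(1)}-\boldsymbol\gamma(z))+O\big(\|\boldsymbol\Delta\|(\|\boldsymbol\mu-\boldsymbol\mu_i\|+Lh+\|\boldsymbol\Delta\|)+Lh^2\big).
$$
After adding $\widetilde{\mathbf H}_i(\boldsymbol\theta^{(1)}-\widetilde{\boldsymbol\gamma})$, the quantity in the lemma is at most
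$$
C\|\boldsymbol\Delta\|\big(\|\boldsymbol\mu-\boldsymbol\mu_i\|+\|\widetilde{\mathbf H}_i-\mathbf H_i\|+Lh+\|\boldsymbol\Delta\|\big)+CLh^2 .
$$
By the triangle inequality, $\|\boldsymbol\Delta\|\le Cr_1[\mathrm{pen}_i(\vartheta)+\mathcal E_i]^{1/2}$. Likewise, the sum in parentheses is at most $Cr_2[\mathrm{pen}_i(\vartheta)+\mathcal E_i]^{1/2}$. The lemma follows. ∎

**Proof of Lemma A.5.** Let $\overline w_{i0}$ be uniform on $\mathcal D$, and let $\overline w_{it}$ be the probability vector proportional to $w_{it}\exp(-\lambda_0\mathbf G_t^\top\boldsymbol\phi_{it})$. Write $\langle\cdot\rangle_{it}$ for averaging with respect to $w_{it}$.

By construction, $\overline w_{i,t-1}$ is proportional to $w_{it}\exp(\lambda_0\lambda_1\mathrm{pen}_i)$. Jensen's inequality gives
$$
\log\frac{w_{it}(\vartheta_i^\circ)}{\overline w_{i,t-1}(\vartheta_i^\circ)}=\log\big\langle e^{\lambda_0\lambda_1\mathrm{pen}_i}\big\rangle_{it}-\lambda_0\lambda_1\mathrm{pen}_i(\vartheta_i^\circ)\ge\lambda_0\lambda_1\big[\langle\mathrm{pen}_i\rangle_{it}-\mathrm{pen}_i(\vartheta_i^\circ)\big].
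$$
Since $|\mathbf G_t^\top\boldsymbol\phi_{it}|\le A\|\mathbf G_t\|$ and $\lambda_0A^2=1/2$, Hoeffding's lemma gives
$$
\log\frac{\overline w_{it}(\vartheta_i^\circ)}{w_{it}(\vartheta_i^\circ)}\ge\lambda_0\mathbf G_t^\top\big[\langle\boldsymbol\phi_{it}\rangle_{it}-\boldsymbol\phi_{it}(\vartheta_i^\circ)\big]-\frac{\lambda_0}4\|\mathbf G_t\|^2 .
$$
Add the two inequalities, average over $i$, and use $\mathbf G_t^\top(\mathbf G_t-\mathbf G_t^\circ)\ge\frac12(\|\mathbf G_t\|^2-\|\mathbf G_t^\circ\|^2)$. This yields
$$
\frac1N\sum_i\log\frac{\overline w_{it}(\vartheta_i^\circ)}{\overline w_{i,t-1}(\vartheta_i^\circ)}\ge\lambda_0\Big[\tfrac14\|\mathbf G_t\|^2-\tfrac12\|\mathbf G_t^\circ\|^2+\lambda_1(\Pi_t-\Pi^\circ)\Big].
$$
Summed over $t$, the left-hand side telescopes to at most $\log|\mathcal D|$, which proves the lemma. ∎
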